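# A Single Contraction Argument for Linear Quadratic Mean Field Games with Quantile-Dependent Cost Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the existence and uniqueness results of Gao and Malhamé for the coupled Riccati and variance equations of a scalar mean field game with a quantile-dependent cost. Their analysis uses Schauder's theorem under one parameter inequality and Banach's theorem under another. It is shown here that each inequality makes the best response map a contraction on all nonnegative continuous gains, so that each yields exactly one solution. Under the first inequality, the solution also satisfies their prescribed bound. An example shows that this bound does not follow from the second inequality alone, which corrects one clause of their uniqueness statement.

**Keywords** Mean field games, quantile, Riccati equation, best response, contraction

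## 1 Introduction

Mean field game (MFG) theory [6, 7] describes an equilibrium of a large population through two coupled equations: a backward one for the best response of an agent and a forward one for the state distribution. For finite-horizon problems, uniqueness is usually obtained from monotonicity [7] or from a short horizon, and it can fail otherwise (see [1]). Interactions through a quantile of the distribution are treated, for instance, in [3, 4, 9]. In the scalar linear quadratic model of Gao and Malhamé [5], the quantile sets the weight of the tracking cost. The equilibrium is then determined by a Riccati equation coupled with a variance equation.

In this work, we give a simpler proof of the main results of [5], Propositions 5.1 (existence) and 5.3 (uniqueness), with their hypotheses unchanged. The proof consists of three short estimates and one application of Banach's theorem. It also gives more: the existence hypothesis already implies uniqueness, and uniqueness holds among all solutions, not only within a ball. Read literally, Proposition 5.3 of [5] also asserts that its hypothesis alone places the solution in that ball. This clause is false (Remark 4.3), and we prove everything else in the two propositions.

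The closest work is [5] itself. Its operator integrates the right-hand side of the Riccati equation, so the quadratic term has to be controlled on a ball. Existence is then derived from equicontinuity and the Arzelà–Ascoli and Schauder theorems. Uniqueness is a separate computation that requires a positive lower bound on the variance. The present proof differs in two respects. First, our operator solves the Riccati equation, so the quadratic term has a favourable sign and drops out of the estimates. Second, variances are compared multiplicatively, so taking square roots requires no lower bound.

The tools are standard. Seeking an equilibrium by contraction of a best response map goes back to Huang, Caines and Malhamé [6]. The linear equation for the difference of two Riccati solutions is classical (see, e.g., [8]), and the variance formula (4) below is also used in [5]. No lemma of [5] is used in the proofs.

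Section 2 recalls the equations and the two hypotheses. The contraction estimate is derived in Section 3, and both propositions are deduced from it in Section 4. Section 5 revisits the examples of [5], and Section 6 concludes. The Appendix, which the main proof does not use, treats arbitrary horizons.

## 2 Problem Statement

Let $T>0$, $a,\mu_0,\sigma\in\mathbb R$, $b\neq0$, $r>0$, $q\ge0$, $V_0\ge0$ and $\alpha\in(0,1)$. Write $k:=b^2/r$, and let $z:=\Phi_\alpha^{-1}$ be the $\alpha$-quantile of the standard normal distribution.

In the game of [5], a representative agent starts from a Gaussian state with mean $\mu_0$ and variance $V_0$, and has dynamics and cost
$$
dx=(ax+bu)\,dt+\sigma\,dw,\qquad \mathbb E\int_0^T\big(q_t^\alpha(x-\bar x)^2+ru^2\big)\,dt .
$$
Here $\bar x$ is the population mean, and $q_t^\alpha=q(1+e^{Q_t})$ with $Q_t$ the $\alpha$-quantile of the population. The results of [5] concern the resulting system for the feedback gain $\Pi$ and the variance $V$:
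$$
-\dot\Pi_t=2a\Pi_t-k\Pi_t^2+q_t^\alpha,\qquad \Pi_t\ge0,\quad \Pi_T=0, \tag{1}
$$
$$
\dot V(t)=2(a-k\Pi_t)V(t)+\sigma^2,\qquad V(0)=V_0, \tag{2}
$$
$$
q_t^\alpha=q\big(1+e^{\bar x(t)+z\sqrt{V(t)}}\big),\qquad \bar x(t)=e^{at}\mu_0 . \tag{3}
$$
A *solution* is a pair $(\Pi,V)$ of $C^1$ functions on $[0,T]$ satisfying (1)–(3). Continuous solutions of the integrated equations are automatically $C^1$.

Let $\|\cdot\|$ be the uniform norm on $[0,T]$. For $M\ge0$, let $K:=\{\Pi\in C([0,T],\mathbb R):\|\Pi\|\le M\}$. Put
$$
\mu^*:=\max\{\mu_0,e^{aT}\mu_0\}=\max_{[0,T]}\bar x,\qquad Y:=(V_0+\sigma^2T)^{1/2}e^{|a|T},\qquad \rho:=|z|Y .
$$
In this notation, the existence hypothesis [5, (33)] is
$$
T\Big[2|a|M+kM^2+q+q\exp\big(\mu^*+\rho e^{kMT}\big)\Big]\le M, \tag{E}
$$
and the uniqueness hypothesis [5, (37)] is
$$
T\Big[2|a|+kM^2+qkT\rho\,\exp\big(\mu^*+2|a|T+3kMT+\rho e^{kMT}\big)\Big]<1. \tag{U}
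$$

## 3 Mean Field Game Solution

Let $C_+$ be the set of nonnegative continuous functions on $[0,T]$, which is complete in the uniform norm. A gain determines a variance, the variance determines a cost coefficient, and the cost coefficient determines a new gain. We estimate these three maps in turn.

**From the gain to the variance.** For $\Pi\in C_+$, the linear equation (2) has the unique solution
$$
V_\Pi(t)=\phi_\Pi(t,0)V_0+\sigma^2\int_0^t\phi_\Pi(t,\tau)\,d\tau,\qquad \phi_\Pi(t,\tau):=e^{2\int_\tau^t(a-k\Pi_s)\,ds}. \tag{4}
$$
Put $S_\Pi:=\sqrt{V_\Pi}$. Take $\Pi,\tilde\Pi\in C_+$ and let $\varepsilon:=kT\|\Pi-\tilde\Pi\|$. For $0\le\tau\le t\le T$ we have $\phi_\Pi\le e^{2|a|T}$ and $\phi_{\tilde\Pi}\ge e^{-2\varepsilon}\phi_\Pi$. Since $V_0,\sigma^2\ge0$, formula (4) gives
$$
S_\Pi\le Y,\qquad S_{\tilde\Pi}\ge e^{-\varepsilon}S_\Pi\ge(1-\varepsilon)S_\Pi\ge S_\Pi-\varepsilon Y .
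$$
By symmetry, $\|S_\Pi-S_{\tilde\Pi}\|\le kTY\|\Pi-\tilde\Pi\|$.

**From the variance to the cost coefficient.** Put $c_\Pi:=q(1+e^{\bar x+zS_\Pi})\in C_+$. The exponent is at most $\mu^*+\rho$, so the last estimate and the mean value theorem give
$$
\|c_\Pi\|\le q(1+e^{\mu^*+\rho}),\qquad \|c_\Pi-c_{\tilde\Pi}\|\le qkT\rho\,e^{\mu^*+\rho}\,\|\Pi-\tilde\Pi\|. \tag{5}
$$

**From the cost coefficient to the gain.** For $c\in C_+$, consider
$$
-\dot P=2aP-kP^2+c,\qquad P_T=0 .
$$
Suppose $P$ and $\tilde P$ solve this equation on an interval ending at $T$, with coefficients $c$ and $\tilde c$. Their difference solves a linear equation, and hence
$$
P_t-\tilde P_t=\int_t^T e^{\int_t^s(2a-kP_u-k\tilde P_u)\,du}\,\big(c(s)-\tilde c(s)\big)\,ds. \tag{6}
$$
Taking $\tilde c=\tilde P=0$ shows that every solution is nonnegative. The exponential in (6) is therefore at most $e^{2|a|T}$, and the same choice gives $0\le P\le Te^{2|a|T}\|c\|$. Thus the unique local solution cannot blow up, and it extends to a solution $R(c)\in C_+$ on $[0,T]$. By (6),
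$$
\|R(c)\|\le Te^{2|a|T}\|c\|,\qquad \|R(c)-R(\tilde c)\|\le Te^{2|a|T}\|c-\tilde c\|. \tag{7}
$$

Define the best response map $\Gamma:C_+\to C_+$ by $\Gamma(\Pi):=R(c_\Pi)$. Combining (5) and (7) gives
$$
\|\Gamma(\Pi)\|\le B,\qquad \|\Gamma(\Pi)-\Gamma(\tilde\Pi)\|\le\theta\,\|\Pi-\tilde\Pi\|, \tag{8}
$$
where
$$
B:=qTe^{2|a|T}(1+e^{\mu^*+\rho}),\qquad \theta:=qkT^2\rho\,e^{\mu^*+2|a|T+\rho}.
$$
This leads to the following lemma.

**Lemma 3.1 (Contraction)** *If $\theta<1$, then (1)–(3) has exactly one solution $(\Pi,V)$, and $\|\Pi\|\le B$.*

*Proof* By construction, $(\Pi,V)$ is a solution if and only if $\Pi\in C_+$, $V=V_\Pi$ and $\Pi=\Gamma(\Pi)$. The claim follows from (8) and Banach's fixed point theorem. ∎

## 4 Existence and Uniqueness of Solutions

It remains to check that each hypothesis forces $\theta<1$, and that (E) forces $B\le M$.

**Proposition 4.1 (Existence)** *If (E) holds for some $M\ge0$, then (1)–(3) has exactly one solution $(\Pi,V)$, and $\Pi\in K$.*

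*Proof* Discard the term $kM^2$ in (E) and use $1-2|a|T\le e^{-2|a|T}$ to get
$$
qTe^{2|a|T}\Big(1+\exp\big(\mu^*+\rho e^{kMT}\big)\Big)\le M. \tag{9}
$$
In particular, $B\le M$. If $M=0$, then $q=0$ and $\theta=0$. If $M>0$, apply $e^y\ge1+y$ twice:
$$
\exp\big(\rho e^{kMT}\big)\ge e^{\rho}e^{\rho kMT}>e^{\rho}\rho kMT .
$$
The left side of (9) therefore exceeds $M\theta$, so $\theta<1$. In both cases Lemma 3.1 applies. ∎

**Proposition 4.2 (Uniqueness)** *If (U) holds for some $M\ge0$, then (1)–(3) has exactly one solution $(\Pi,V)$. In particular, at most one solution has $\Pi\in K$. If in addition $B\le M$, as is the case under (E), then the solution has $\Pi\in K$.*

*Proof* The left side of (U) is nondecreasing in $M\ge0$ and equals $2|a|T+\theta$ at $M=0$. Hence $\theta<1$, and Lemma 3.1 applies. ∎

**Remark 4.3** As printed, [5, Proposition 5.3] asserts $\Pi\in K$ under (U) alone. This can fail. Take $a=\mu_0=0$, $b=r=T=1$ and $q=\alpha=M=\tfrac12$. Then $z=\rho=0$, and (U) reads $\tfrac14<1$. However, $q_t^\alpha\equiv1$, so $\Pi_t=\tanh(1-t)$ and $\Pi_0=\tanh1>M$.

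The proof in [5] applies Banach's theorem on $K$, and so tacitly uses the invariance of $K$, which is established there under (E). With (E) assumed, the printed conclusion is contained in each of the two propositions above.

## 5 Numerical Illustrations

The simulations in [5, Figure 5] use $a=-0.15$, $b=0.75$, $r=3.5$, $\sigma=\mu_0=1$, $V_0=0.5$, $\alpha=0.975$, $q=0.45$ and $T=0.2$. These values give $\rho\approx1.69$ and $\theta\approx0.076$. By (8), each iteration of $\Gamma$ reduces the error by a factor of more than ten, from any initial gain in $C_+$.

In [5, Figure 2], one has $a=0.5$, $T=q=1$ and $\alpha=0.95$. Since $2|a|T=1$, both (E) and (U) fail for every $M\ge0$, and a solution is found there only numerically. Proposition 7.1 in the Appendix shows that a solution exists and is unique.

## 6 Conclusion

Both hypotheses of [5] imply the single inequality $\theta<1$, under which the best response map is a contraction on all nonnegative gains. The argument covers every $\alpha\in(0,1)$ and needs no separate treatment of $V_0=0$ or $\sigma=0$.

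Two questions are not addressed here: (a) uniqueness when $\alpha<\tfrac12$ and $\theta\ge1$, and (b) vector states, for which the comparison following (4) does not apply directly.

## 7 Appendix

The following supplement is not needed for Propositions 4.1 and 4.2. Its uniqueness part is the monotonicity argument of Lasry and Lions [7], written for (1)–(3).

**Proposition 7.1 (Arbitrary Horizon)** *For all parameters as in Section 2, the system (1)–(3) has a solution. If $\alpha\ge\tfrac12$, the solution is unique.*

*Proof* Let $L:=2|a|B+kB^2+q(1+e^{\mu^*+\rho})$. The set of $L$-Lipschitz functions from $[0,T]$ to $[0,B]$ is nonempty and convex, and it is compact by the Arzelà–Ascoli theorem. By (5), (8) and the Riccati equation, $\Gamma$ maps this set continuously into itself. Schauder's theorem [2] states that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. This gives a solution.

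Now let $\alpha\ge\tfrac12$, so that $z\ge0$. Given two solutions, put $D:=\Pi-\tilde\Pi$, $W:=V-\tilde V$ and $g:=2a-k(\Pi+\tilde\Pi)$. Subtracting the equations gives
$$
\dot D=-gD-(c_\Pi-c_{\tilde\Pi}),\qquad \dot W=gW-k(V+\tilde V)D .
$$
Since $DW$ vanishes at $0$ and at $T$, integrating its derivative yields
$$
\int_0^T\Big[(c_\Pi-c_{\tilde\Pi})W+k(V+\tilde V)D^2\Big]dt=0 .
$$
Both terms are nonnegative, because (3) is nondecreasing in $V$ and $V,\tilde V\ge0$. Hence $(V+\tilde V)D\equiv0$. Then $\dot W=gW$ with $W(0)=0$, so $V=\tilde V$. It follows that $c_\Pi=c_{\tilde\Pi}$ and $\Pi=R(c_\Pi)=R(c_{\tilde\Pi})=\tilde\Pi$. ∎
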